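\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Pointwise convergence of maximum entropy spectra]{On the pointwise convergence of maximum entropy spectra from filter banks with arbitrary poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The state covariance of a filter bank determines a maximum entropy spectrum, which is the inverse of a generalized trigonometric polynomial. We ask when these spectra converge to the true density as the bank grows, wherever its poles are placed. Let the density be matrix-valued, bounded and coercive, with $L^2$ modulus of continuity at most $\omega$. We prove almost everywhere convergence along every nested and complete sequence of banks if
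$\int_0^{1/2}\omega(t)\,t^{-1}(\log(1/t))^{-1/2}\,dt<\infty$.
This condition is exact. For every modulus $\omega$ that violates it, there are a continuous positive scalar density in the class and a nested complete sequence of complex banks such that, at almost every frequency, every positive number is a limit point of the maximum entropy spectra. The same condition is exact for the almost everywhere convergence of all complete Malmquist--Takenaka expansions. In particular, such an expansion of a function in the disc algebra can diverge unboundedly almost everywhere.
\end{abstract}

\maketitle

\section{Introduction}

Among the spectral densities that share their first $n$ covariance lags with a given density $\Phi$, the one of largest entropy is the reciprocal of a positive trigonometric polynomial. Its Fej\'er--Riesz factor is a reversed orthogonal polynomial. By a classical theorem \cite[Chapter 12]{Szego}, these approximants converge to $\Phi$ on the unit circle when $\Phi$ is positive and mildly smooth.

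The same construction is available for any \emph{filter bank}
\[
G(z)=(I-zA)^{-1}B,
\]
where $(A,B)$ is a reachable pair of complex matrices, $B$ has $m$ independent columns, and the eigenvalues of $A$ lie in the open unit disc. The lags are replaced by the state covariance $R=\int G\Phi G^*$, where $\Phi$ is $m\times m$ and $\int$ is the mean over the unit circle. Georgiou and Lindquist \cite{GL} showed that the Fej\'er--Riesz theorem extends to positive functions $G^*\Lambda G$. Their first proof rests on the formula of \cite{ME} for the density of largest entropy consistent with $R$. For the $n$th member $G_n$ of a sequence of banks, it reads
\begin{equation}\label{eq:ME}
\Phi_n=(V_n^*\Omega_nV_n)^{-1},\qquad
\Omega_n=B_n^*R_n^{-1}B_n,\qquad V_n=\Omega_n^{-1}B_n^*R_n^{-1}G_n .
\end{equation}

We determine how much regularity of $\Phi$ is needed for $\Phi_n$ to converge almost everywhere, with no restriction on where the poles lie or how they approach the circle. Let $H^2$ be the Hardy space of row vectors with $m$ entries, and let $\cK_n\subset H^2$ be the span of the rows of $G_n$. The sequence of banks is \emph{nested} if $\cK_1\subset\cK_2\subset\cdots$, so that filters are added and never removed. It is \emph{complete} if $\bigcup\cK_n$ is dense in $H^2$. We write $Q_n$ for the projection of $H^2$ onto $\cK_n$ that is orthogonal for
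$\langle f,g\rangle_\Phi=\int f\Phi g^*$. Finally, put
\[
\omega_f(t)=\sup_{|\tau|\le t}\|f(e^{i\tau}\cdot)-f\|_2,
\qquad
\cI(\omega)=\int_0^{1/2}\frac{\omega(t)}{t\sqrt{\log(1/t)}}\,dt .
\]

\begin{theorem}{\bf Convergence for all poles:}\label{thm:conv}
Let $\Phi$ be an $m\times m$ spectral density with $\alpha I\le\Phi\le\alpha^{-1}I$ for some $\alpha>0$, and with $\cI(\omega_\Phi)<\infty$. Then, for every nested and complete sequence of filter banks,
\begin{itemize}
\item[i)] $\Phi_n\to\Phi$ almost everywhere,
\item[ii)] $V_n\to W(0)W^{-1}$ almost everywhere, where $\Phi=WW^*$ with $W$ outer,
\item[iii)] $Q_nf\to f$ almost everywhere, for every $f\in H^2$ with $\cI(\omega_f)<\infty$.
\end{itemize}
\end{theorem}

For $m=1$, a list of points $a_1,a_2,\dots$ in the open disc defines a nested sequence of banks through
\begin{equation}\label{eq:MT}
\cK_n=H^2\ominus b_{a_1}\cdots b_{a_n}H^2,\qquad
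b_a(z)=\frac{|a|}{a}\,\frac{a-z}{1-\bar az},\quad b_0(z)=z .
\end{equation}
Here $A_n$ has eigenvalues $\bar a_1,\dots,\bar a_n$, and the sequence is complete exactly when $\sum(1-|a_n|)=\infty$. For $\Phi=1$ we write $S_n$ in place of $Q_n$. Then $S_nf$ is the $n$th partial sum of the \emph{Malmquist--Takenaka series} of $f$. By a \emph{modulus of continuity} we mean a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ that vanishes at $0$ and nowhere else.

\begin{theorem}{\bf Exactness of the condition:}\label{thm:div}
Let $m=1$, and let $\omega$ be any modulus of continuity with $\cI(\omega)=\infty$.
\begin{itemize}
\item[i)] There are a continuous density $\Phi$, with $\frac12\le\Phi\le2$ and $\omega_\Phi\le\omega$, and a complete sequence \eqref{eq:MT}, such that for almost every $\zeta$ on the circle the set of limit points of $\Phi_n(\zeta)$ is all of $[0,\infty]$.
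\item[ii)] There are a function $f$ in the disc algebra, with $\omega_f\le\omega$, and a complete sequence \eqref{eq:MT}, such that $\limsup_n|S_nf|=\infty$ almost everywhere.
\end{itemize}
\end{theorem}

The threshold can also be located in terms of the covariance lags $\hat\Phi(\nu)$.

\begin{corollary}\label{cor:lags}
In Theorem~\ref{thm:conv}, the hypothesis $\cI(\omega_\Phi)<\infty$ holds if
\begin{equation}\label{eq:lags}
\sum_{\nu\ge3}|\hat\Phi(\nu)|^2\log\nu\,(\log\log\nu)^{\theta}<\infty
\end{equation}
for some $\theta>1$. There is a continuous positive density that satisfies \eqref{eq:lags} with $\theta=1$ and has the divergence property in Theorem~\ref{thm:div}\,i). The same two statements hold for the function $f$ in Theorem~\ref{thm:conv}\,iii) and Theorem~\ref{thm:div}\,ii).
\end{corollary}

When all $a_n$ vanish, $S_nf$ is a Fourier partial sum. It converges almost everywhere for every $f\in H^2$ by Carleson's theorem \cite{Carleson}. The earlier theorem of Kolmogorov, Seliverstov and Plessner \cite[Chapter XIII]{Zygmund} required $\sum|\hat f(\nu)|^2\log\nu<\infty$. Corollary~\ref{cor:lags} shows that with arbitrary poles even this earlier theorem fails, and it measures by how much.

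\begin{remark}
The functions $\Omega_nV_n$ are the partial sums of an orthogonal series, so one might expect Theorem~\ref{thm:conv} to follow from the general theory of such series. There are two obstacles. Smoothness gives no rate of approximation in terms of $n$, since any number of poles may be spent very close to the circle. Also, the orthogonal system depends on $\Phi$, and the size of its kernel is governed by the very functions $V_n$ that we want to control. We overcome the first obstacle by estimating averages over arcs, and the second by a maximal inequality that is normalized by the unknown quantity.
\end{remark}

\section{Motivation and notation}\label{sec:notation}

Filter banks are used in spectral estimation because poles placed near an arc of the circle improve the resolution on that arc \cite{BGL,ME}. The algebraic theory in \cite{structure,ME,GL} holds for every placement, and it is natural to ask whether the approximation does too. By Theorem~\ref{thm:conv}, it does almost everywhere under a weak condition, which allows, for instance, all coercive densities of bounded variation. By Theorem~\ref{thm:div}, continuity alone does not prevent false peaks of unbounded height. Both theorems concern exact covariances, so sampling errors play no part. The examples are complex, as is permitted in \cite{GL}: we do not require $\Phi$ to be even.

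The scalar theory belongs to that of orthogonal rational functions \cite{BGHN}. Asymptotics on the circle are known for poles that stay away from it, under Dini--Lipschitz conditions \cite{BV}. Convergence in mean, with poles approaching the circle, is studied in \cite{BKLO}. In the polynomial case, Denisov \cite{Denisov} has recently shown that the classical pointwise asymptotics can fail in the Szeg\H{o} class. The work closest to ours is that of Mnatsakanyan \cite{Mn} on Malmquist--Takenaka series. He bounded the maximal partial sum operator when the $a_n$ lie in a smaller disc or in a nontangential triangle. He also showed that its $L^2$ norm can be as large as $\sqrt{\log(1/(1-r))}$ when $|a_n|\le r$, using equally spaced points on one circle taken in the order of their arguments. That configuration is the building block of Section~\ref{sec:div}, where many circles are swept simultaneously. We know of no earlier exact condition valid for all pole sequences, in either the linear or the maximum entropy problem.

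Three classical devices are also used. These are the $J$-unitary completion of interpolation theory \cite{Dym}, the duality argument of Kolmogorov and Seliverstov \cite[Chapter XIII]{Zygmund}, and the description of finite predictors by Hankel equations, as in \cite{GC}.

We write $|\cdot|$ for the Frobenius norm of a matrix and for the normalized measure of a subset of the circle. The Riesz projection is $P_+$, and operators act on matrix functions row by row. Suppose that $\alpha I\le\Phi\le\alpha^{-1}I$, so that $W$ and $W^{-1}$ belong to $H^\infty$, and put
\[
k=W(0)^{-*}W^{-1},\qquad k_n=B_n^*R_n^{-1}G_n .
\]
Direct substitution gives $\int f\Phi k^*=f(0)$ for $f\in H^2$, and $\int f\Phi k_n^*=f(0)$ for $f\in\cK_n$. Thus $k$ and $k_n$ are reproducing kernels at the origin, and
\begin{equation}\label{eq:kernels}
k_n=Q_nk,\qquad \Omega_n=k_n(0),\qquad
\Phi_n^{-1}=k_n^*k_n(0)^{-1}k_n,\qquad \Phi^{-1}=k^*k(0)^{-1}k .
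\end{equation}
For nested and complete banks, $k_n\to k$ in $L^2$, and $\Omega_n=\int k_n\Phi k_n^*$ increases to $k(0)$.

The kernel $k$ inherits the regularity of $\Phi$. Indeed $P_+(k\Phi)=I$. If the subscript $\tau$ denotes rotation, it follows that $P_+((k_\tau-k)\Phi)=P_+(k_\tau(\Phi-\Phi_\tau))$, whence
\begin{equation}\label{eq:kreg}
\omega_k\le\alpha^{-1}\|k\|_\infty\,\omega_\Phi .
\end{equation}

Let $N_j=2^{2^j}$, and let $f^{(j)}$ be the part of the Fourier series of $f$ with $N_{j-1}<|\nu|\le N_j$. The mean of $|e^{i\nu\tau}-1|^2$ over $|\tau|\le1/N$ is bounded below for $|\nu|>N$. Therefore
\begin{equation}\label{eq:blocks}
\|f^{(j)}\|_2\lesssim\omega_f(1/N_{j-1}),\qquad
\omega_{f^{(j)}}(t)\le\min\{2,N_jt\}\,\|f^{(j)}\|_2 .
\end{equation}
The integral of $1/(t\sqrt{\log(1/t)})$ over $[1/N_{j-1},1/N_{j-2}]$ is a constant multiple of $2^{j/2}$. Together with \eqref{eq:blocks}, this gives
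\begin{equation}\label{eq:equiv}
\cI(\omega_f)<\infty\iff\sum_j2^{j/2}\|f^{(j)}\|_2<\infty .
\end{equation}

\section{Geometry of nested filter banks}

In this section the banks are nested and $\alpha I\le\Phi\le\alpha^{-1}I$. No smoothness is assumed. Here and in Section~\ref{sec:conv}, the constants in $\lesssim$ depend only on $\Phi$ and $\cK_1$.

\subsection{State covariances and a Christoffel--Darboux identity}

Write $\Phi=F+F^*$, where the entries of $F$ are in the scalar Hardy space. Put
\[
\tilde f=\begin{bmatrix}f& P_+(f\Phi)\end{bmatrix},\qquad
M=\begin{bmatrix}I&F\\0&I\end{bmatrix},\qquad
J=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
J_0=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
\]
The map $f\mapsto\tilde f$ is bounded from $H^2$ to $L^2$, and $\tilde k=[\,k\ \ I\,]$ is a bounded function. After a change of state coordinates we may assume that $R_n=I$, so that the rows of $G_n$ are an orthonormal basis of $\cK_n$.

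\begin{lemma}\label{lem:CD}
For each $n$ there is a $2m\times2m$ function $X_n$ such that, almost everywhere on the circle,
\begin{itemize}
\item[i)] $(1-\bar yz)\,\tilde G_n(y)^*\tilde G_n(z)=M(y)^*JM(z)-X_n(y)^*J_0X_n(z)$,
\item[ii)] $|X_n|+|X_n^{-1}|\lesssim1+|\tilde k-\tilde k_n|$,
\item[iii)] if $f$ is a polynomial of degree at most $N$, then $(f-Q_nf)^\sim=vX_n$ for a polynomial $v$ of degree at most $N$.
\end{itemize}
\end{lemma}

\begin{proof}
We omit the index $n$ on $A,B,G,\Omega$ and $X$. For bounded $f\in H^2$ let $f^\flat=[\,f\ \ P_+(fF^*)\,]$. Then $\tilde f=f^\flat M$ and $\int f\Phi g^*=\int f^\flat J(g^\flat)^*$. The map $f\mapsto f^\flat$ commutes with the backward shift. Hence $G=B+zAG$ gives $G^\flat=E+zAG^\flat$, where $E=G^\flat(0)$ has first block column $B$. Taking $J$-inner products, we obtain the structure equation of \cite{structure},
\[
I=AA^*+EJE^* .
\]
It says that the rows of $[\,A\ \ E\,]$ are orthonormal for the form $\diag(I,J)$, which has $m$ negative squares. The $m$ rows of
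\begin{equation}\label{eq:neg}
\Omega^{-1/2}\big([\,0\ \ 0\ \ I\,]-B^*[\,A\ \ E\,]\big),\qquad \Omega=B^*B,
\end{equation}
are orthogonal to them and have Gram matrix $-I$. The orthogonal complement of both sets of rows is therefore positive definite, of dimension $m$. Insert an orthonormal basis of it between $[\,A\ \ E\,]$ and \eqref{eq:neg}. The resulting square matrix $U$ satisfies $U\diag(I,J)U^*=\diag(I,J_0)$, and hence $U^*\diag(I,J_0)U=\diag(I,J)$. Define the rational function $\Theta$ by
\[
U\begin{bmatrix}zG^\flat\\ I\end{bmatrix}=\begin{bmatrix}G^\flat\\ \Theta\end{bmatrix}.
\]
Then, for $y$ and $z$ in the closed disc,
\begin{equation}\label{eq:CD}
(1-\bar yz)\,G^\flat(y)^*G^\flat(z)=J-\Theta(y)^*J_0\Theta(z).
\end{equation}
This proves i) with $X=\Theta M$.

Setting $y=z$ on the circle gives
\begin{equation}\label{eq:Junitary}
X^*J_0X=M^*JM=\begin{bmatrix}0&I\\I&\Phi\end{bmatrix}.
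\end{equation}
The right side has a bounded inverse, so $|X^{-1}|\lesssim|X|$. By \eqref{eq:neg}, the lower half of $X$ is $X_-=\Omega^{-1/2}([\,0\ \ I\,]-\tilde k_n)$. The trace of \eqref{eq:Junitary} gives $|X|^2=2|X_-|^2+\operatorname{trace}\Phi$. Since $\Omega_n\ge\Omega_1>0$ and $\tilde k$ is bounded, ii) follows.

Finally, for $|z|<1$, \eqref{eq:CD} and Cauchy's formula yield
\[
(Q_nf)^\flat(z)=\Big(\int f^\flat J(G^\flat)^*\Big)G^\flat(z)=f^\flat(z)-v(z)\Theta(z),
\qquad v=P_+(f^\flat J\Theta^*)J_0 .
\]
The functions $F^*$ and $\Theta^*$ have no positive frequencies. Hence $f^\flat$ and $v$ are polynomials of degree at most $N$. Multiplication by $M$ gives iii).
\end{proof}

\subsection{A normalized maximal inequality}

Let $\Delta(\zeta,r)$ be the set of points of the circle within arc distance $r$ of $\zeta$. Let $[g]_r(\zeta)$ be the root mean square of $|g|$ on this arc, and put $g^\#=\sup_{0<r\le\pi}[g]_r$. Then $|g|\le g^\#$ almost everywhere, and the Hardy--Littlewood inequality reads
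\begin{equation}\label{eq:HL}
|\{g^\#>\lambda\}|\lesssim\|g\|_2^2/\lambda^2 .
\end{equation}
Fix an index $n_0$. For $n\ge n_0$ define
\[
d_n=(\tilde k-\tilde k_n)^\#,\qquad \gamma_n=M^\#+\max_{n_0\le l\le n}d_l .
\]
We discard the null set where one of these is infinite. Note that $\gamma_n\ge1$. By Lemma~\ref{lem:CD}\,ii),
\begin{equation}\label{eq:Xgamma}
M^\#+X_l^\#+(X_l^{-1})^\#\lesssim\gamma_n\qquad(n_0\le l\le n).
\end{equation}
None of the constants below depends on $n_0$.

\begin{lemma}\label{lem:KSP}
For $f\in H^2$ and $N\ge2$, the function
\[
U_Nf=\sup_{n\ge n_0}\ \sup_{1/N\le r\le\pi}\ \frac{[(f-Q_nf)^\sim]_r}{\gamma_n}
\]
satisfies $\|U_Nf\|_1\lesssim\sqrt{\log N}\,\|f\|_2$.
\end{lemma}

\begin{proof}
It suffices to prove $|\{U_Nf>\lambda\}|\lesssim\lambda^{-2}\|f\|_2^2\log N$ and to integrate in $\lambda$. By \eqref{eq:HL}, we need only prove this bound for the set $S$ of points $\zeta$ at which $[(Q_nf)^\sim]_r(\zeta)>\lambda\gamma_n(\zeta)$ for some admissible $n$ and $r$.

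By the Vitali covering lemma, there are such triples $(\zeta_j,n_j,r_j)$ for which the arcs $\Delta(\zeta_j,2r_j)$ are disjoint and the arcs $\Delta(\zeta_j,10r_j)$ cover $S$. They are finite in number, since $r_j\ge1/N$. Put $\Delta_j=\Delta(\zeta_j,r_j)$, and choose row functions $h_j$ supported on $\Delta_j$ with
\[
\|h_j\|_2=\frac{|\Delta_j|^{1/2}}{\gamma_{n_j}(\zeta_j)},\qquad
\int(Q_{n_j}f)^\sim h_j^*\ge\lambda|\Delta_j| .
\]
Define $u_j\in H^2$ by $\langle g,u_j\rangle_\Phi=\int\tilde g\,h_j^*$ for all $g\in H^2$, and let $g_j=Q_{n_j}u_j$. Then $\|g_j\|_\Phi^2\lesssim|\Delta_j|$, and
\begin{equation}\label{eq:dual}
\lambda\sum_j|\Delta_j|\le\|f\|_\Phi\,\Big\|\sum_jg_j\Big\|_\Phi .
\end{equation}

Let $j\ne l$ and $n=\min\{n_j,n_l\}$. Since the banks are nested,
\[
\langle g_j,g_l\rangle_\Phi=\langle Q_nu_j,Q_nu_l\rangle_\Phi
=\iint h_j(y)\,\tilde G_n(y)^*\tilde G_n(z)\,h_l(z)^* .
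\]
As $n\le n_j$, \eqref{eq:Xgamma} and the Cauchy--Schwarz inequality give $\int|h_j|(|M|+|X_n|)\lesssim|\Delta_j|$. The same holds for $l$. Lemma~\ref{lem:CD}\,i) therefore yields
\[
|\langle g_j,g_l\rangle_\Phi|\lesssim\frac{|\Delta_j|\,|\Delta_l|}{\dist(\Delta_j,\Delta_l)} .
\]
Now $\dist(\Delta_j,\Delta_l)\ge r_j+r_l$. Hence every point of $\Delta_l$ is at a distance between $1/N$ and $3\dist(\Delta_j,\Delta_l)$ from $\zeta_j$, and so
\[
\sum_{l\ne j}\frac{|\Delta_l|}{\dist(\Delta_j,\Delta_l)}\lesssim\int_{1/N}^\pi\frac{dt}t\lesssim\log N .
\]
Thus $\|\sum g_j\|_\Phi^2\lesssim\log N\sum|\Delta_j|$. By \eqref{eq:dual}, $|S|\le10\sum|\Delta_j|\lesssim\lambda^{-2}\|f\|_2^2\log N$.
\end{proof}

For polynomials, the restriction on $r$ can be removed at the cost of a higher power of $\gamma_n$. Define
\[
Y_{n_0}f=\sup_{n\ge n_0}\gamma_n^{-3}\,\big((f-Q_nf)^\sim\big)^\# .
\]

\begin{prop}\label{prop:max}
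If $f$ is a polynomial of degree at most $N$, where $N\ge2$, then
\[
\|Y_{n_0}f\|_1\lesssim\min\big\{\sqrt{\log N}\,\|f\|_2,\ N\|f-Q_{n_0}f\|_2\big\}.
\]
\end{prop}

\begin{proof}
Write $e=(f-Q_nf)^\sim=vX_n$ as in Lemma~\ref{lem:CD}\,iii). For $r\ge1/N$ we have $[e]_r\le\gamma_nU_Nf$. Since $v=eX_n^{-1}$, \eqref{eq:Xgamma} shows that for these $r$ the mean of $|v|$ on $\Delta(\zeta,r)$ is $\lesssim\gamma_n(\zeta)^2U_Nf(\zeta)$. The polynomial $v$ is reproduced by a de la Vall\'ee Poussin kernel, which is $O(N/(1+N|t|)^2)$. Summing over dyadic arcs around $\zeta$, we get
\[
\sup_{\Delta(\zeta,1/N)}|v|\lesssim\gamma_n(\zeta)^2\,U_Nf(\zeta).
\]
Hence $[e]_r\lesssim\gamma_n^3U_Nf$ for $r<1/N$ as well. The first bound now follows from Lemma~\ref{lem:KSP}.

For the second, Lemma~\ref{lem:CD}\,ii) gives $\|X_n^{-1}\|_2\lesssim1$. So
$\|v\|_\infty\lesssim N\|v\|_1\lesssim N\|e\|_2\lesssim N\|f-Q_{n_0}f\|_2$,
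while $e^\#\lesssim\|v\|_\infty\gamma_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

Let $f\in H^2$ with $\cI(\omega_f)<\infty$. Write $f=p+\sum_{j>j_0}f^{(j)}$, where $p$ is a polynomial of degree at most $N_{j_0}$. The operator $Y_{n_0}$ is subadditive on series that converge in $L^2$, so Proposition~\ref{prop:max} gives
\[
\|Y_{n_0}f\|_1\lesssim N_{j_0}\|p-Q_{n_0}p\|_2+\sum_{j>j_0}2^{j/2}\|f^{(j)}\|_2 .
\]
Let $n_0\to\infty$, using completeness, and then $j_0\to\infty$, using \eqref{eq:equiv}. We find that
\begin{equation}\label{eq:Yzero}
\lim_{n_0\to\infty}\|Y_{n_0}f\|_1=0 .
\end{equation}
By \eqref{eq:kreg}, this applies to the rows of $k$, and hence to $k$. By definition,
\begin{equation}\label{eq:boot}
d_n\le\Big(M^\#+\max_{n_0\le l\le n}d_l\Big)^3\,Y_{n_0}k\qquad(n\ge n_0).
\end{equation}

This inequality allows $d_n$ to be either small or very large. We rule out a jump from one range to the other. Fix $0<\eps<1$, and let $\mathcal E_{n_0}$ be the set on which
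\[
d_{n_0}\le1,\qquad(\tilde k_{n+1}-\tilde k_n)^\#\le1\ \text{ for all }n\ge n_0,
\qquad(M^\#+2)^3\,Y_{n_0}k\le\eps .
\]
By orthogonality, $\sum_{n\ge n_0}\|k_{n+1}-k_n\|_\Phi^2=\|k-k_{n_0}\|_\Phi^2\to0$. Hence \eqref{eq:HL} and \eqref{eq:Yzero} show that $|\mathcal E_{n_0}|\to1$.

On $\mathcal E_{n_0}$ we have $d_n\le\eps$ for all $n\ge n_0$, by induction. Indeed, suppose that $d_l\le\eps$ for $n_0\le l<n$. The first two conditions give $d_n\le2$, and then \eqref{eq:boot} and the third condition give $d_n\le\eps$.

Since $\eps$ is arbitrary, $d_n\to0$ almost everywhere. Thus $k_n\to k$ almost everywhere, and \eqref{eq:kernels} gives i) and ii). Moreover, almost everywhere on $\mathcal E_{n_0}$,
\[
\sup_{n\ge n_0}|f-Q_nf|\le(M^\#+2)^3\,Y_{n_0}f .
\]
The right side tends to zero in measure by \eqref{eq:Yzero}. This proves iii). \hfill$\Box$

\section{Proof of Theorem~\ref{thm:div}}\label{sec:div}

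From now on $m=1$ and $\cI(\omega)=\infty$. The continuous functions on the circle for which
\[
\|f\|_\omega=\|f\|_\infty+\sup_{t>0}\frac{\omega_f(t)}{\omega(t)}
\]
is finite form a Banach algebra that is closed under conjugation. Arguments of complex numbers are taken in $[0,2\pi)$. The theorem is obtained by repeating the following step.

\begin{prop}\label{prop:sweep}
Let $s\ne0$ be real, let $0<\eta<1/2$, and let $\psi_0$ be a finite Blaschke product with $\psi_0(0)=0$. There are a finite subset $Z$ of the open disc, a linear combination $\varphi$ of the functions $(1-\bar az)^{-1}$, $a\in Z$, with $\|\varphi\|_\omega\le\eta$, and a set $\cG$ with $|\cG|\ge1-\eta$, such that the following holds. For $\zeta=e^{ix}\in\cG$, where $0\le x<2\pi$, let $\beta$ be the constant multiple of
\[
\psi_0\prod_{a\in Z,\ \arg a\le x}b_a
\]
with $\beta(\zeta)=1$, and put $\psi=\beta(1+\bar\varphi)/(1+\varphi)$. Then
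\begin{itemize}
\item[i)] $|P_+(\bar\beta\varphi)(\zeta)-s|\le\eta$,
\item[ii)] the reproducing kernel $k_\cM$ at the origin of $\cM=H^2\cap\psi\,\overline{zH^2}$, for the unweighted inner product, satisfies
$\big|\,|k_\cM(\zeta)|^2/k_\cM(0)-e^{-2s}\big|\le\eta$.
\end{itemize}
\end{prop}

The proof occupies the next three subsections. In them, the constants in $O(\cdot)$ and $\lesssim$ are absolute, and those in $O_s(\cdot)$ depend only on $s$.

\subsection{Circles of poles}

Let $\eps>0$ be small, depending on $s$ and $\eta$. Put
\[
T=|s|/\eps\ge1,\qquad D=e^{T/\eps},\qquad\lambda=\eps^2/D,
\]
and fix an integer $L\ge D/\eps$; in particular $L\ge4$. Define
\[
K_j=2^{L^j},\qquad\delta_j=\frac{2\pi\eps}{\log K_j},\qquad t_j=K_j^{-3},\qquad
Z_j=\{a:a^{K_j}=1-\delta_j\}.
\]
Thus $\delta_{j+1}=\delta_j/L$. Choose $j_0$ so large that, for all $j\ge j_0$,
\begin{equation}\label{eq:j0}
K_j^{-1/2}\le\delta_j\le\eps^4,\qquad
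t_{j-1}\Big(\|\psi_0'\|_\infty+\sum_{1\le l<j}K_l^2/\delta_l\Big)\le\eps .
\end{equation}
We take $Z=Z_{j_0}\cup\dots\cup Z_{j_1}$, with $j_1$ chosen in the next subsection. All estimates are uniform in $j_1$, and the levels $j,l$ henceforth lie between $j_0$ and $j_1$. For $a\in Z_j$ put
\[
\kappa_a(z)=\frac{\delta_j/K_j}{1-\bar az},\qquad\text{and let}\qquad
g_j=\sum_{a\in Z_j}\kappa_a=\frac{\delta_j}{1-(1-\delta_j)z^{K_j}} .
\]
We have $\delta_j/K_j\le1-|a|\le(1+\delta_j)\delta_j/K_j$, and
\begin{equation}\label{eq:ba}
1-b_a(z)=\frac{(1-|a|)(1+\bar az/|a|)}{1-\bar az}.
\end{equation}
Consequently, on the closed disc,
\begin{equation}\label{eq:deriv}
|1-b_a|\le4|\kappa_a|,\qquad|\kappa_a'|\le K_j/\delta_j,\qquad|b_a'|\le2K_j/\delta_j .
\end{equation}
Let $\cG$ consist of the points $e^{ix}$ such that
\[
\sqrt{\delta_{j_0}}\le x\le2\pi-\sqrt{\delta_{j_0}}
\qquad\text{and}\qquad
\dist(K_jx,2\pi\mathbb Z)\ge\sqrt{\delta_j}\quad\text{for all }j .
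\]
Its complement has measure at most $\sqrt{\delta_{j_0}}\le\eps^2$.

\begin{lemma}\label{lem:sums}
Let $\zeta=e^{ix}\in\cG$. Then
\begin{gather}
\sum_{a\in Z_l}|\kappa_a(z)|\lesssim1\qquad(|z|\le1),\label{eq:s1}\\
\sum_{a\in Z_l\setminus\{z\}}|\kappa_a(z)|\lesssim\eps L^{j-l}\qquad(z\in Z_j,\ l\ge j),\label{eq:s2}\\
\sum_{a\in Z_j}|\kappa_a(\zeta)|\lesssim\eps,\qquad
\sum_{a\in Z_j,\ |a-\zeta|>t_{j-1}}|\kappa_a(\zeta)|\lesssim\eps/L,\qquad
|g_j(\zeta)|\lesssim\sqrt{\delta_j},\label{eq:s3}\\
\sum_{a\in Z_j,\ \arg a>x}\kappa_a(\zeta)=-i\eps+O(\sqrt{\delta_j}),\label{eq:s4}\\
\prod_{a\in Z_j,\ \arg a\le x}b_a(\zeta)=\exp\big(-2i\eps+O(\sqrt{\delta_j})\big).\label{eq:s5}
\end{gather}
\end{lemma}

\begin{proof}
The number $|1-\bar az|$ is at least a constant times the angle between $a$ and $z$. The points of $Z_l$ are equally spaced, so comparison with an integral gives, for $0<\rho\le1$,
\[
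\sum_{a\in Z_l,\ |1-\bar az|\ge\rho}|\kappa_a(z)|\lesssim\delta_l\Big(\frac1{K_l\rho}+\log\frac2\rho\Big).
\]
For \eqref{eq:s1} take $\rho=\delta_l/K_l$. For \eqref{eq:s2} take $\rho=1/K_j$ if $l=j$, and $\rho=K_j^{-2}\le1-|z|$ if $l>j$. For the two sums in \eqref{eq:s3} take $\rho=\sqrt{\delta_j}/(2K_j)$ and $\rho=t_{j-1}$. The bound on $g_j(\zeta)$ follows from the formula for $g_j$ and the definition of $\cG$.

Now omit the index $j$. The definition of $\cG$ also gives $\sum_a|\kappa_a(\zeta)|^2\lesssim\delta$. For $\arg a\le x$ put $u=x-\arg a$. Replacing $|a|$ by $1$ changes $\kappa_a(\zeta)$ by $O(|\kappa_a(\zeta)|^2)$, and so
\[
\kappa_a(\zeta)=\frac\delta K\Big(\frac iu+O\Big(\frac1{2\pi-u}\Big)\Big)+O(|\kappa_a(\zeta)|^2).
\]
The numbers $u$ form a progression of step $2\pi/K$, which starts in $[\sqrt\delta/K,\,2\pi/K]$ and ends at $x\in[\sqrt\delta,\,2\pi-\sqrt\delta]$. Hence
\[
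\sum_{\arg a\le x}\kappa_a(\zeta)=\frac{i\delta}{2\pi}\log(Kx)+O(\sqrt\delta)=i\eps+O(\sqrt\delta).
\]
Subtracting this from $g_j(\zeta)$ gives \eqref{eq:s4}. By \eqref{eq:ba}, at the point $\zeta$ we have
$\log b_a=-2\kappa_a+O(\delta/K+\delta|\kappa_a|+|\kappa_a|^2)$. Summation gives \eqref{eq:s5}.
\end{proof}

\subsection{A small perturbation}

By \eqref{eq:s4}, a one-sided part of $g_j$ has size $\eps$ at $\zeta$, although $\|g_j\|_2\le\sqrt{\delta_j}$. We add up these contributions over many levels.

Splitting the integral $\cI(\omega)$ at the points $t_j$ shows that $\sum_{j\ge j_0}\omega(t_j)/\sqrt{\delta_j}=\infty$. Let $\mu_j=\omega(t_j)-\omega(t_{j+1})$. Since $\omega(t_j)=\mu_j+\mu_{j+1}+\cdots$ and $1/\sqrt{\delta_j}$ grows geometrically, $\sum_{j\ge j_0}\mu_j/\sqrt{\delta_j}=\infty$ as well. The terms with $\mu_j<\sqrt{t_j}$ have a finite sum. We can therefore choose $j_1$ and numbers $\lambda_j$ with
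\[
0\le\lambda_j\le\lambda\min\{1,\mu_j/\sqrt{\delta_j}\},\qquad
\lambda_j=0\ \text{ if }\mu_j<\sqrt{t_j},\qquad
\sum_{j=j_0}^{j_1}\lambda_j=T .
\]
Define
\begin{gather*}
\chi_j=\prod_{j_0\le l<j}(1-g_l),\qquad
\varphi_j=P_+(\bar\chi_jg_j)=\sum_{a\in Z_j}\overline{\chi_j(a)}\,\kappa_a,\\
\vartheta_j=e^{2i\eps(j_1-j+1)},\qquad
\varphi=i\sgn(s)\sum_j\lambda_j\vartheta_j\varphi_j .
\end{gather*}
The factors $\chi_j$ keep the peaks of different levels from piling up.

\begin{lemma}\label{lem:small}
We have $|\chi_j|\le1$ on the closed disc, and $\|\varphi\|_\omega\le3\eps$.
\end{lemma}

\begin{proof}
Since $\operatorname{Re}(1/g_j)\ge1$, we have $|g_j|^2+|1-g_j|^2\le1$. Hence $|\chi_j|\le1$, and by telescoping $\sum_j|\chi_jg_j|^2\le1$.

The Taylor coefficients of $g_j$ are at most $\delta_j$ and are supported on the multiples of $K_j$. Those of $\chi_j$ are dominated by those of $\prod_{l<j}(1+g_l)$. At $z=1$ this product has the value $2^{j-j_0}$, and its derivative is at most $2^{j-j_0}\sum_{l<j}K_l/\delta_l\le2^{j-j_0}K_j$.Summing the moduli of the negative Fourier coefficients of $\bar\chi_jg_j$, we get
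\[
|\varphi_j-\bar\chi_jg_j|\le\delta_j\sum_\nu|\hat\chi_j(\nu)|\,(1+\nu/K_j)\le2^{j-j_0+1}\delta_j
\]
on the circle. These errors add up to less than $1$, so $\sum_j|\varphi_j|^2\le4$. Therefore
\[
\|\varphi\|_\infty\le2\Big(\sum\lambda_j^2\Big)^{1/2}\le2\sqrt{\lambda T}\le2\eps .
\]

Next, $\|\varphi_j\|_2\le\|g_j\|_2\le\sqrt{\delta_j}$. By \eqref{eq:deriv} and \eqref{eq:j0}, $|\varphi_j'|\le K_j^2/\delta_j\le\sqrt{\delta_j}/t_j$. Thus
\[
\omega_\varphi(t)\le2\sum_j\lambda_j\sqrt{\delta_j}\,\min\{1,t/t_j\}.
\]
The levels with $t_j\le t$ contribute at most $2\lambda\sum_{t_j\le t}\mu_j\le2\lambda\omega(t)$. Let $j$ be the last level, if there is one, with $t_j>t$ and $\lambda_j\ne0$. Then $\sum_{l<j}1/t_l\le t_j^{-1/2}\le\mu_j/t_j$. So the remaining levels contribute at most $4\lambda t\mu_j/t_j$, which is at most $8\lambda\omega(t)$ by subadditivity. Hence $\|\varphi\|_\omega\le2\eps+10\lambda\le3\eps$.
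\end{proof}

\subsection{The effect on the reproducing kernel}

Fix $\zeta=e^{ix}\in\cG$. Call $a\in Z_j$ \emph{near} if $\arg a>x$ and $|a-\zeta|\le t_{j-1}$. We claim that, for near points,
\begin{equation}\label{eq:near}
\chi_j(a)=1+O(\eps),\qquad\beta(a)=\vartheta_j(1+O(\eps)).
\end{equation}
By \eqref{eq:deriv} and \eqref{eq:j0}, the function $\chi_j$ changes by $O(\eps)$ between $\zeta$ and $a$, and $\chi_j(\zeta)=1+O(\eps)$ by \eqref{eq:s3}. The product of $\psi_0$ and the Blaschke factors of levels $l<j$ in $\beta$ also changes by $O(\eps)$. The product of the factors of levels $l\ge j$ equals $1+O(\eps)$ at $a$, by \eqref{eq:deriv} and \eqref{eq:s2}. It equals $\bar\vartheta_j(1+O(\eps))$ at $\zeta$, by \eqref{eq:s5}. As $\beta(\zeta)=1$, the claim follows.

Put $s_j=\sgn(s)\eps\lambda_j$, so that $\sum s_j=s$. We have
\[
P_+(\bar\beta\varphi_j)(\zeta)=\sum_{a\in Z_j}\overline{\beta(a)\chi_j(a)}\,\kappa_a(\zeta),
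\]
and the terms with $\arg a\le x$ vanish. By \eqref{eq:near}, \eqref{eq:s3} and \eqref{eq:s4}, this sum is $-i\eps\bar\vartheta_j(1+O(\eps))$. Hence $P_+(\bar\beta\varphi)(\zeta)=\sum s_j(1+O(\eps))=s+O_s(\eps)$. This proves part i) of Proposition~\ref{prop:sweep}.

For part ii), put $y=\beta/(1+\varphi)$. Then $|y|\le2$ and $y(0)=0$. Consider the conjugate-linear Hankel operator on $H^2$ given by
\[
\Gamma h=P_+(\overline{\psi h})=P_+(\varphi\,\overline{yh})=\sum_j\Gamma_jh,\qquad
\Gamma_jh=i\sgn(s)\lambda_j\vartheta_j\sum_{a\in Z_j}\overline{(y\chi_jh)(a)}\,\kappa_a .
\]
Its norm is at most $2\|\varphi\|_\infty\le4\eps$. Each of the equations
\begin{equation}\label{eq:q}
q^\pm=1\pm\Gamma q^\pm
\end{equation}
therefore has a unique solution. It is rational, and $\|q^\pm-1\|_2=O(\eps)$. Its value at $\zeta$ is nevertheless far from $1$.

\begin{lemma}\label{lem:q}
We have $q^\pm(\zeta)=e^{\pm s}+O_s(\eps)$.
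\end{lemma}

\begin{proof}
Write $q=q^\pm$, and let $q_j=1\pm\sum_{l<j}\Gamma_lq$, so that $q_{j_0}=1$ and $q_{j_1+1}=q$. Put $D_j=\max_{Z_j}|q|$ and $D_*=\max_jD_j$. By \eqref{eq:s1}, $|\Gamma_lq|\lesssim\lambda_lD_l$ on the disc. Using this for $l=j$, and \eqref{eq:s2} for $l>j$, we get
\begin{equation}\label{eq:fine}
|q(a)-q_j(a)|\lesssim\lambda D_*\qquad(a\in Z_j).
\end{equation}
Hence $D_j\le1+C\lambda D_*+C\sum_{l<j}\lambda_lD_l$ for an absolute constant $C$. The discrete Gronwall inequality gives $D_*\le(1+C\lambda D_*)e^{CT}$. For small $\eps$ we have $C\lambda e^{CT}\le1/2$, and therefore $D_*\le2e^{CT}\le D$.

It now follows from \eqref{eq:fine}, \eqref{eq:deriv} and \eqref{eq:j0} that $q(a)=q_j(\zeta)+O(\eps)$ for near points $a\in Z_j$. With \eqref{eq:near} and $\|\varphi\|_\infty\le2\eps$, this gives
\[
(y\chi_jq)(a)-\vartheta_jq_j(\zeta)=O\big(\eps(1+|q_j(\zeta)|)\big).
\]
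For the other points of $Z_j$ with $\arg a>x$, the left side is at most $2D+|q_j(\zeta)|$ in modulus. By \eqref{eq:s3}, these points carry a total weight $\sum|\kappa_a(\zeta)|\lesssim\eps/L\le\eps^2/D$. The points with $\arg a\le x$ contribute nothing, as $y(a)=0$. By \eqref{eq:s3} and \eqref{eq:s4}, we conclude that
\[
q_{j+1}(\zeta)=q_j(\zeta)\pm s_j\Big(\overline{q_j(\zeta)}+O\big(\eps(1+|q_j(\zeta)|)\big)\Big).
\]
Compare this with the real numbers $\pi_j=\prod_{l<j}(1\pm s_l)$, which lie in $(0,e^{|s|}]$. The errors $e_j=|q_j(\zeta)-\pi_j|$ satisfy $e_{j_0}=0$ and
$e_{j+1}\le(1+2|s_j|)e_j+|s_j|\,O_s(\eps)$.
Since $\sum|s_j|=|s|$, we get $e_{j_1+1}=O_s(\eps)$. Since $|s_j|\le\eps$, we also have $\pi_{j_1+1}=e^{\pm s}+O_s(\eps)$.
\end{proof}

Now put $p=(q^-+q^+)/2$, $h=(q^--q^+)/2$ and $u=\bar p+\psi h$. By \eqref{eq:q},
\[
P_+\bar u=p+\Gamma h=1,\qquad P_+(\bar\psi u)=\Gamma p+h=0 .
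\]
Thus $u\in\cM$ and $u(0)=1$. For every $g\in\cM$,
\[
\int g\bar u=\int gp+\int(\bar\psi g)\bar h=g(0)p(0).
\]
Consequently $p(0)=\|u\|_2^2>0$ and $k_\cM=u/p(0)$. We have $p(0)=1+O(\eps)$ and $\psi(\zeta)=1+O(\eps)$. Lemma~\ref{lem:q} gives $u(\zeta)=\cosh s-\sinh s+O_s(\eps)$, and so
\[
\frac{|k_\cM(\zeta)|^2}{k_\cM(0)}=\frac{|u(\zeta)|^2}{p(0)}=e^{-2s}+O_s(\eps).
\]
For $\eps$ small enough, this completes the proof of Proposition~\ref{prop:sweep}.

\subsection{Completion of the construction}

We begin with part i) of Theorem~\ref{thm:div}. Let $V$ be rational, with no zeros or poles in the closed disc, and let $\Phi=|V|^{-2}$. Let $b=b_{a_1}\cdots b_{a_n}$, so that $\cK_n=H^2\cap b\,\overline{zH^2}$. Division by $V$ maps $\cK_n$, with the inner product of $\Phi$, isometrically onto
\[
\cM=H^2\cap(b\bar V/V)\,\overline{zH^2}
\]
with the unweighted inner product. Hence $k_n=\overline{V(0)}\,Vk_\cM$, and \eqref{eq:kernels} gives
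\begin{equation}\label{eq:ratio}
\Phi/\Phi_n=|k_\cM|^2/k_\cM(0).
\end{equation}

Fix a sequence of nonzero real numbers $s^{(1)},s^{(2)},\dots$ that is dense in $\mathbb R$, and a small $\eta_0>0$. Start with $V=1$ and an empty list of points. Stage $\sigma=1,2,\dots$ has two steps.

First, append to the list the poles in the disc of the rational function $\overline{V(1/\bar z)}/V(z)$, with multiplicities, and one more point at $0$. If $b$ is the Blaschke product of the list so far, then $\psi_0=b\bar V/V$ is a finite Blaschke product that vanishes at $0$.

Second, apply Proposition~\ref{prop:sweep} with this $\psi_0$, with $s=s^{(\sigma)}$, and with some $\eta\le2^{-\sigma}\eta_0$. Replace $V$ by $V(1+\varphi)$, append the points of $Z$ in the order of their arguments, and put $\cG_\sigma=\cG$. For a fixed bank, the ratio $\Phi/\Phi_n$ depends continuously on $\Phi$ in the uniform norm, by \eqref{eq:ME}. We take $\eta$ so small that the replacement changes this ratio by at most $2^{-\sigma}$ for each of the finitely many indices $n$ from earlier stages.

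By \eqref{eq:ratio} and Proposition~\ref{prop:sweep}\,ii), each $\zeta\in\cG_\sigma$ has an index $n$ in stage $\sigma$ such that, for the current density,
\[
\big|\Phi(\zeta)/\Phi_n(\zeta)-e^{-2s^{(\sigma)}}\big|\le2^{-\sigma}.
\]
The functions $V$ converge in the norm $\|\cdot\|_\omega$, to a limit within $e^{\eta_0}-1$ of the constant $1$. For small $\eta_0$, the limit density $\Phi=|V|^{-2}$ satisfies $\|\Phi-1\|_\omega\le1/2$. For this density the last display holds with $2^{1-\sigma}$ in place of $2^{-\sigma}$. By the Borel--Cantelli lemma, almost every $\zeta$ belongs to all but finitely many $\cG_\sigma$. At such a point, the limit points of $\Phi(\zeta)/\Phi_n(\zeta)$, and hence those of $\Phi_n(\zeta)$, fill $[0,\infty]$. The list contains $0$ infinitely often, so it is complete. This proves i).

For part ii), recall that $f-S_nf=bP_+(\bar bf)$ with $b=b_{a_1}\cdots b_{a_n}$. At stage $\sigma$, append the point $0$, and let $\psi_0$ be the Blaschke product of the list. Apply Proposition~\ref{prop:sweep} with $s=\sigma$ to obtain $\varphi^{(\sigma)}$ and $\cG_\sigma$, and append $Z$ as before. Here we take $\eta\le2^{-\sigma-1}$ so small that $\|\varphi^{(\sigma)}-S_n\varphi^{(\sigma)}\|_\infty\le2^{-\sigma}$ for all indices $n$ from earlier stages. Then $f=\sum_\sigma\varphi^{(\sigma)}$ belongs to the disc algebra, and $\omega_f\le\omega$.

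For $n$ in stage $\sigma$, the terms of $f$ from earlier stages lie in $\cK_n$. Those from later stages contribute at most $1$ to $|f-S_nf|$. By Proposition~\ref{prop:sweep}\,i), each $\zeta\in\cG_\sigma$ therefore has an index $n$ in stage $\sigma$ with $|f(\zeta)-S_nf(\zeta)|\ge\sigma-2$. The Borel--Cantelli lemma gives ii). \hfill$\Box$

\begin{proof}[Proof of Corollary~\ref{cor:lags}]
Condition \eqref{eq:lags} is equivalent to $\sum_j2^jj^\theta\|\Phi^{(j)}\|_2^2<\infty$. For $\theta>1$, the Cauchy--Schwarz inequality and \eqref{eq:equiv} give $\cI(\omega_\Phi)<\infty$. For $\theta=1$, take a modulus of continuity which, for small $t$, equals
\[
\omega(t)=\big(\log\tfrac1t\big)^{-1/2}\big(\log\log\tfrac1t\big)^{-1}\big(\log\log\log\tfrac1t\big)^{-1}.
\]
Then $\cI(\omega)=\infty$. By \eqref{eq:blocks}, the density of Theorem~\ref{thm:div} satisfies $2^jj\,\|\Phi^{(j)}\|_2^2=O(1/(j\log^2j))$, and this is summable. The argument for $f$ is the same.
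\end{proof}

\end{document}
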